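# Data Fission When Selection Sees Only the Gram Matrix: A Sharp Dimension Threshold

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Data fission (Leiner et al. 2025; see also Rasines and Young 2023) adds Gaussian noise to a response to obtain a copy for selection, and subtracts the noise to obtain a copy for inference. Lei (2025) showed that the resulting intervals survive non-Gaussian errors and an estimated variance, provided selection uses the first copy only through its inner products with the covariates. For designs with iid sub-Gaussian entries, his result covers $p=o(\sqrt{n/\log n})$. His examples are penalized least squares, forward stepwise selection and knockoffs. They share a second property that his theorem does not use: they can be run from the Gram matrix, without the rows of the design.

How much is this property worth? For a single fixed design it is no restriction, because the design can be written into the rule. We show that it changes the answer when the rule is specified first and the design is then drawn at random. Let

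$$Y=\mu+\epsilon\in\mathbb R^n,\qquad \mu=\beta_0\mathbf 1+X\beta,\qquad X\in\mathbb R^{n\times p},\quad p\le n-2,\tag{1}$$

with arbitrary coefficients. A subscript $c$ denotes centering. Put

$$U=X_c(X_c^TX_c)^{-1/2},\qquad H=UU^T,\qquad d=n-p-1,\qquad \hat\sigma^2=\|Y_c-HY\|^2/d.\tag{2}$$

Fix $\tau>0$, and let $z$ be the $(1-\alpha/2)$th standard normal quantile. The procedure is as follows.

Step 1. Draw $Z\sim N(0,I_n)$, and set $f=Y+\tau\hat\sigma Z$ and $g=Y-\tau^{-1}\hat\sigma Z$.

Step 2. Use $f$ to choose a nonzero $w\in\mathbb R^p$, and set $\eta=X_cw$.

Step 3. Report $[\eta^Tg\pm z\sqrt{1+\tau^{-2}}\,\hat\sigma\|\eta\|]$ for the target $\eta^T\mu$.

The usual target, a slope in a selected submodel with an intercept, has this form. Let $e$ be the indicator of coverage. We ask when $\mathbb E[e\mid X]\to1-\alpha$.

Leiner et al. (2025) leave open the high-dimensional case with estimated variance. For non-Gaussian errors, Rasines and Young (2023) treat convex selection events that involve $o(n^{1/3})$ linear statistics. Lei (2025) removes convexity by means of the entropic central limit theorem of Bubeck and Ganguly (2018), which needs iid continuous errors with a spectral gap. He reaches linear dimension only for polyhedral events and $o(n^{1/6})$ candidate models. Perry, Panigrahi, and Witten (2026) allow general outcomes and losses, but their coverage theorem keeps $p$ fixed.

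For a broad class of smooth non-Gaussian designs, we prove that every rule based on the Gram matrix has coverage error $O(\sqrt{p/n})$ (Theorem 2.2). The errors may be discrete or dependent, and they enter only through their sample kurtosis. For iid errors, the fixed-design coverage is then correct for almost all designs when $p=o(n)$.

This threshold is sharp (Proposition 2.1). No argument that is uniform over rules can reach it, because for $p\gg n^{4/5}$ every design admits a tailored rule whose coverage tends to zero (Proposition 2.2). When $p$ is a small constant multiple of $n$, single intervals can fail, but the false coverage proportion still converges to $\alpha$ (Theorem 2.3).

Lei's theorem allows an arbitrary mean and a deterministic design, so ours does not contain it. Appendix A gives the proofs.

## 2. Main Results

Write $\mathcal G(X,A)$ for the Gram matrix of $[\mathbf 1,X,A]$, and $\mathcal G(X)$ for that of $[\mathbf 1,X]$.

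**Assumption 2.1.** The vector $w$ is a measurable function of $\mathcal S=\mathcal G(X,f)$ and possibly of independent randomization.

No convexity, continuity or sparsity is required. The assumption covers submodel coefficients after the LASSO, nonconvex penalties, stepwise search or best subset selection, tuned by AIC, BIC or generalized cross-validation. It also covers fixed-X knockoffs built from a uniformly random basis of residual directions.

**Assumption 2.2.** The rows of $X$ are iid copies of $x_0+B\tilde x$, where $x_0$ is any vector, $B$ is any invertible matrix, and $\tilde x$ has independent coordinates. One of the following holds.

(a) $\tilde x_j=\xi_j+\gamma_j$, where $|\xi_j|\le K$ for some $K\ge1$, and $\gamma_j\sim N(0,1)$ is independent of $\xi_j$.

(b) The coordinates share a fixed density $\varrho\in C^\infty(\mathbb R)$, positive on an interval and zero elsewhere. The variable $\tilde x_1$ and each ratio $\varrho^{(i)}(\tilde x_1)/\varrho(\tilde x_1)$ have moments of all orders. In this case we put $K=n^{\varepsilon_0}$, for any fixed $\varepsilon_0>0$.

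After rescaling, (a) includes any bounded variable observed with Gaussian measurement error. Case (b) includes the logistic, Gumbel and lognormal laws. Neither case asks the skewness or kurtosis to match that of a Gaussian.

**Assumption 2.3.** The vector $\epsilon$ is independent of $X$.

Define the sample kurtosis and the rate

$$\hat\kappa=\frac{n\sum_i\epsilon_{c,i}^4}{\|\epsilon_c\|^4},\qquad \delta_n=\mathbb E\min\Big\{1,\;K^3\sqrt{\hat\kappa\,p/n}\Big\},\tag{3}$$

with $\hat\kappa=\infty$ if $\epsilon_c=0$. For iid errors from a fixed nondegenerate law with four moments, $\delta_n=O(K^3\sqrt{p/n})$. Constants $C$ and $c$ may depend on $\tau$, $\alpha$ and the integer $k$ below. In case (b) they may also depend on $\varrho$ and $\varepsilon_0$.

Our starting point is a generic invariance result. Let $Q$ be uniform on the orthogonal matrices that fix $\mathbf 1$, independently of everything else. For a Gaussian design, $\mathcal G(X,A)$ and $\mathcal G(X,QA)$ have the same law. This remains nearly true for non-Gaussian designs, jointly in all entries of the Gram matrix.

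**Theorem 2.1.** Let $A\in\mathbb R^{n\times k}$ be deterministic. Let $\ell(A)$ be the sum of the squared diagonal entries of the projection onto the span of its centered columns. Under Assumption 2.2,

$$d_{\rm TV}\big(\mathcal G(X,A),\,\mathcal G(X,QA)\big)\le CK^3\sqrt{p\,\ell(A)}.\tag{4}$$

The proof does not approximate the Gram matrix by a Gaussian matrix, which would require $p^3\ll n$ (see Bubeck and Ganguly 2018). It rotates three rows at a time, in the spirit of Kac (1956). The Gaussian part of the other rows hides these three, and symmetry cancels the first two orders of the effect.

We borrow three devices. The first is the second moment calculation for spiked matrices (see Perry et al. 2018). The second is the use of a Gaussian component (Johansson 2001). The third is the reverse heat flow of Erdős et al. (2010), which takes us from (a) to (b).

### 2.1. Results for a Single Target

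Put $\tilde\sigma^2=\|\epsilon_c\|^2/(n-1)$, and let $a=U^T\epsilon/\tilde\sigma$ be the standardized error of the least squares slopes, with $a=0$ if $\tilde\sigma=0$.

**Corollary 2.1.** Let $a^*\sim N(0,I_p)$ be independent of $(X,\epsilon)$. Under Assumptions 2.2 and 2.3,

$$d_{\rm TV}\big((\mathcal G(X),\epsilon,a),\,(\mathcal G(X),\epsilon,a^*)\big)\le C\delta_n.$$

We can now state the main result.

**Theorem 2.2.** Under Assumptions 2.1–2.3,

$$\mathbb E\big|\mathbb E[e\mid\mathcal S]-(1-\alpha)\big|\le C\delta_n.\tag{5}$$

If the errors are also exchangeable, then

$$\mathbb E\big(\mathbb E[e\mid X]-(1-\alpha)\big)^2\le C\delta_n.\tag{6}$$

Bound (5) concerns coverage given all the data that the rule has seen. Bound (6) concerns fixed-design coverage, the quantity studied by Lei (2025). For iid errors with four moments, both vanish when $p=o(n)$ in case (a) with fixed $K$. In case (b), both vanish when $p\le n^{1-\varepsilon}$ for any fixed $\varepsilon>0$.

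The condition $p=o(n)$ cannot be relaxed, even if the variance is known.

**Proposition 2.1.** Let $X$ have iid standard normal entries, let $\mu=0$, and let $p/n\to\gamma\in(0,1)$. Let the errors be iid and independent of $X$, with a fixed law that has variance $\sigma^2>0$ and finite excess kurtosis $\kappa_4$. The rule $\eta=U\,{\rm sign}(U^Tf)$ satisfies Assumption 2.1, and

$$\mathbb E[e]\to\mathbb P\big(|N(0,1+\nu)|\le z\big),\qquad \nu=\frac{2\gamma}{\pi(\tau+\tau^{-1})^2}\cdot\frac{2}{1-\gamma}.$$

If $\sigma$ is used in place of $\hat\sigma$, the same holds with $\kappa_4$ in place of $2/(1-\gamma)$.

The exceptional designs in (6) depend on the rule. The next result shows that they must. We have not optimized its exponent.

**Proposition 2.2.** Let $X$ be any deterministic design with ${\rm rank}(X_c)=p\le n/2$ and $p/n^{4/5}\to\infty$. Let $\mu=0$, and let the errors be iid Laplace. If $\eta=H(Hf)^{\circ3}$, with the cube taken entrywise, then $\mathbb E[e]\to0$.

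**Remark 2.1.** A tail condition alone cannot replace Assumption 2.2. Let the entries of $X$ be iid uniform on $n^5$ algebraically independent numbers in $[-1,1]$. With probability at least $1-1/n$, all entries are distinct. The column sums and inner products then determine the rows up to order. The vector $w$ in Proposition 2.2 depends only on $X_c^Tf$ and the unordered rows. For this design law, it therefore defines a single rule that satisfies Assumption 2.1 and has vanishing coverage.

### 2.2. Results for Many Targets in Proportional Dimension

The failure in Proposition 2.1 does not spread to many weakly correlated targets at once. Suppose the rule reports $\eta_1,\dots,\eta_q$, where $q$ may be data dependent and the whole list satisfies Assumption 2.1. Let $R$ be the Gram matrix of the unit vectors $\eta_j/\|\eta_j\|$. Let FCP be the fraction of the $q$ intervals that miss their targets.

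**Theorem 2.3.** Suppose that Assumptions 2.1, 2.2(a) and 2.3 hold with $K$ fixed, and that the errors are iid from a fixed nondegenerate law with eight moments. There is a universal $c>0$ such that, if $p\le cn/K^4$ and $\|R\|_{\rm op}/q\to0$ in probability, then ${\rm FCP}\to\alpha$ in probability.

**Example 1.** Suppose we report all slopes of a selected model $M$. Then $\|R\|_{\rm op}$ is at most the condition number of $X_c^TX_c$. In the regime of Theorem 2.3, this is $O_{\mathbb P}(1)$ if the covariance of the rows has bounded condition number. The theorem then applies whenever $|M|\to\infty$ in probability. In particular, it applies to a LASSO that selects a number of variables proportional to $n$.

## Appendix A. Proofs

### A.1. Rotating a Few Rows

In this subsection we assume 2.2(a). An invertible affine map of the rows acts on $\mathcal G(X,A)$ by a fixed bijection. After doubling $K$, we may therefore take $X=\Xi+\Gamma$. Here $\Gamma$ is standard Gaussian, and $\Xi$ has iid rows and independent centered entries bounded by $K$.

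A *frame* is an $n\times k$ matrix $V$ whose columns are orthonormal and orthogonal to $\mathbf 1$. Put $\bar V=[\mathbf 1/\sqrt n,V]$. For a measurable $h$ with $|h|\le1$, and an antisymmetric $J$ with $J\mathbf 1=0$, define

$$\Psi(V)=\mathbb E\,h(X^TX,\bar V^TX),\qquad \partial_J\Psi(V)=\frac{d}{d\phi}\Psi(e^{\phi J}V)\Big|_{\phi=0}.$$

Rotating $V$ amounts to rotating the density of $X$, which is a Gaussian mixture with bounded means. Hence $\Psi$ is smooth along these rotations, and $\partial_J\Psi$ is linear in $J$. For matrices, $\|\cdot\|$ is the operator norm.

**Lemma A.1.** Let $\mathcal I$ be a set of three or four rows, let $J$ be supported on $\mathcal I\times\mathcal I$, and put $s=\|\bar V_{\mathcal I}\|_F$. If $K^4p\le cn$ and $K^4ps^4\le c$, then

$$|\partial_J\Psi(V)|\le C\|J\|\big(K^3\sqrt p\,s^3+K^4p\,s^4\big).\tag{A.1}$$

Suppose further that $J$ annihilates all columns of $V$ except the last, $v$. Suppose also that $h$, as a function of $y=X^Tv$ with its other arguments fixed, is $L$-Lipschitz for the norm $\{n\,y^T(X_c^TX_c)^{-1}y\}^{1/2}$. Then the right side of (A.1) can be multiplied by $L$.

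*Proof.* Put $l=k+1$, $m=n-l-p$, $D_0=\bar V_{\mathcal I}$ and $r=c_0K^{-1}p^{-1/4}$, where $c_0$ is a small constant. Choose $c$ so that $s\le r/4$ and $m-p-1\ge n/2$.

*Step 1: A Gaussian shift representation.* The remaining rows of $\bar V$ equal $O(I-D_0^TD_0)^{1/2}$, where $O$ has orthonormal columns. For real $D$ with $\|D\|_F<r$, let $\bar V(D)$ have blocks $D$ and $O(I-D^TD)^{1/2}$. Set

$$\psi(D)=\mathbb E\,h(X^TX,\bar V(D)^TX).$$

Then $\Psi(e^{\phi J}V)=\psi(e^{\phi J}D_0)$, where we identify $J$ with its nonzero block.

Given $\Xi_{\mathcal I^c}$, complete $O$ to an orthogonal matrix $[O,O_1,O_2]$ such that $O_1$ has $p$ columns and $O_2^T\Xi_{\mathcal I^c}=0$. Put $T=O^T\Xi_{\mathcal I^c}$ and $\mathcal R=(\Xi_{\mathcal I^c},O_1^TX_{\mathcal I^c})$. Neither depends on $D$. In the product

$$\begin{pmatrix}(I-D^TD)^{1/2}&D^T\\-D&(I-DD^T)^{1/2}\end{pmatrix}\begin{pmatrix}O^TX_{\mathcal I^c}\\X_{\mathcal I}\end{pmatrix},$$

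the first factor is orthogonal. The top block of the result is $\bar V(D)^TX$, which we write as $T+N_1$. Stack the bottom block on $O_2^TX_{\mathcal I^c}$, multiply on the left by an independent uniform $m\times m$ orthogonal matrix, and call the result $N_2$. Then

$$X^TX=(T+N_1)^T(T+N_1)+N_2^TN_2+X_{\mathcal I^c}^TO_1O_1^TX_{\mathcal I^c}.\tag{A.2}$$

Thus $h=\tilde h(\mathcal R,N)$, where $N$ stacks $N_1$ and $N_2$, and $\tilde h$ does not depend on $D$. Moreover, $N=W+\Delta$ with

$$\Delta=\begin{pmatrix}\{(I-D^TD)^{1/2}-I\}T+D^T\Xi_{\mathcal I}\\ \Theta\{-DT+(I-DD^T)^{1/2}\Xi_{\mathcal I}\}\end{pmatrix}.$$

Here $W$ is standard Gaussian, $\Theta$ is a uniform $m\times|\mathcal I|$ matrix with orthonormal columns, and $W,\Theta,\Xi_{\mathcal I},\mathcal R$ are independent. Consequently,

$$\psi(D)=\mathbb E[\tilde h(\mathcal R,W)\Lambda(D)],\qquad \Lambda(D)=\mathbb E_{\Xi_{\mathcal I},\Theta}\exp\{{\rm tr}(\Delta^TW)-{\rm tr}(\Delta^T\Delta)/2\}.\tag{A.3}$$

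Define the square roots by power series. Since $\Delta$ is bounded for each $n$, (A.3) extends $\psi$ holomorphically to complex $D$ with $\|D\|_F<r$.

*Step 2: Second moments.* We claim that, on this complex ball,

$$\mathbb E|\Lambda(D)|^2\le C,\qquad \mathbb E|\Lambda(D)-\Lambda(-D)|^2\le Cp^{-1/2}.\tag{A.4}$$

Form $\Delta'$ from the same $T$ and independent copies $\Xi'_{\mathcal I},\Theta'$. Let $\omega_j$ be the Hermitian inner product of the $j$th columns of $\Delta$ and $\Delta'$. Write $\mathbb E_0$ for expectation given $(\Theta,\Theta')$. Integrating out $W$ and using the independence of the columns of $\Xi$ gives

$$\mathbb E|\Lambda(D)|^2=\mathbb E\prod_{j=1}^p\mathbb E_0e^{\omega_j}.$$

Put $\rho=\|\Theta^T\Theta'\|$ and $b=K^2(r^2+\rho)$, and let $t_j$ be the $j$th column of $T$. Then

$$|\omega_j|\le(r^2+\rho)(r\|t_j\|+4K)^2\le32b\,(1+r^2\|t_j\|^2/K^2).$$

The coordinates of $t_j/K$ are sub-Gaussian by Hoeffding's inequality, and $br^2\le2c_0^2$. For small $c_0$, it follows that

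$$\mathbb E_0\big[|\omega_j|^ie^{|\omega_j|}\big]\le Cb^ie^{32b},\qquad i=2,3.$$

Because $\Xi_{\mathcal I}$ and $\Xi'_{\mathcal I}$ are centered and independent,

$$|\mathbb E_0\omega_j|\le(r^4+\rho r^2)\,\mathbb E\|t_j\|^2\le Cb^2.$$

Hence $|\mathbb E_0e^{\omega_j}|\le1+Cb^2e^{32b}\le e^{C'b^2}$.

Now $pb^2\le2c_0^4+2K^4p\rho^2$. Also, $\rho^2$ is bounded by a sum of at most 16 squared inner products, each between two independent uniform unit vectors of $\mathbb R^m$. The even moments of each inner product are at most those of $N(0,1/m)$, so Hölder's inequality gives $\mathbb Ee^{m\rho^2/64}\le\sqrt2$. For any given $C'$, the expectation $\mathbb Ee^{C'pb^2}$ is therefore bounded once $K^4p/n$ is small enough. This proves the first claim.

Since $-\Theta$ has the same law as $\Theta$, replacing $D$ by $-D$ in $\Lambda$ has the same effect as replacing $\Xi_{\mathcal I}$ by $-\Xi_{\mathcal I}$. The variable $\omega_j$ is affine in each of $\Xi_{\mathcal I}$ and $\Xi'_{\mathcal I}$, so changing either sign preserves $\mathbb E_0\omega_j$ and $\mathbb E_0\omega_j^2$. By Taylor's formula, it changes $\mathbb E_0e^{\omega_j}$ by at most $Cb^3e^{32b}$. The product over $j$ then changes by at most

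$$Cpb^3e^{Cpb^2}\le Cp^{-1/2}e^{C'pb^2}.$$

Expanding $|\Lambda(D)-\Lambda(-D)|^2$ into four terms proves the second claim.

*Step 3: Cancellation.* Expand $\psi=\sum_{i\ge0}\psi_i$ into homogeneous polynomials, and write $\|\tilde h\|_2^2=\mathbb E\,\tilde h(\mathcal R,W)^2$. The Cauchy–Schwarz inequality, (A.4) and Cauchy's estimates give

$$|\psi_i(D)|\le C\|\tilde h\|_2(\|D\|_F/r)^i,$$

with an extra factor $p^{-1/4}$ when $i$ is odd.

The rows of $X$ are iid, so $\psi$ is invariant under permutations of the rows of $D$. An invariant polynomial of degree at most two is a function of $\mathbf 1^TD$ and $D^TD$. The rotation $e^{\phi J}$ preserves both. Therefore $\psi_0,\psi_1,\psi_2$ contribute nothing to $\partial_J\Psi$.

On $\|D\|_F\le2s$, the remaining terms sum to at most

$$C\|\tilde h\|_2\{p^{-1/4}(s/r)^3+(s/r)^4\}.$$

Cauchy's estimate at $D_0$ in the direction $JD_0$ now gives (A.1), with an extra factor $\|\tilde h\|_2\le1$.

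*Step 4: The Lipschitz case.* Work under the law in which $N=W$. Let $y$ and $t$ be the last rows of $T+N_1$ and $T$, viewed as column vectors, and put $\Sigma=yy^T+N_2^TN_2$. Let $h_0$ be the conditional expectation of $\tilde h$ given $\mathcal R$, $\Sigma$ and the other rows of $T+N_1$.

By (A.2), $h_0$ is a bounded function of $\mathcal R$, $X^TX$ and the first $k$ rows of $\bar V^TX$. None of these changes along $e^{\phi J}V$. Steps 1–3 allow dependence on $\mathcal R$, so we may replace $\tilde h$ by $\tilde h-h_0$.

The Wishart density shows that the conditional density of $y$ is proportional to

$$e^{t^Ty}\,(1-y^T\Sigma^{-1}y)_+^{(m-p-1)/2}.$$

Its negative logarithm has Hessian at least $(n/2)\Sigma^{-1}$, and $\Sigma\preceq X_c^TX_c$ by (A.2). The inequality of Brascamp and Lieb (1976) bounds the variance of a function $u$ under such a density by $(2/n)\,\mathbb E[\nabla u^T\Sigma\nabla u]$. Thus $\|\tilde h-h_0\|_2^2\le2L^2$. ∎

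The next identity writes a general rotation in terms of local ones. Similar identities appear in volume sampling (Dereziński and Warmuth 2018).

**Lemma A.2.** Let $A$ have $j$ orthonormal columns, and let $\Omega$ be antisymmetric with $\Omega A=0$. Let $\Pi_{\mathcal I}$ project onto the vectors that are supported on $\mathcal I$ and orthogonal to $A$. Then

$$\Omega=\sum_{|\mathcal I|=j+2}\det(A_{\mathcal I}^TA_{\mathcal I})\,\Pi_{\mathcal I}\Omega\Pi_{\mathcal I}.$$

*Proof.* By linearity, take $\Omega=xy^T-yx^T$ with $x,y$ orthogonal to $A$. For any $x',y'$, the Cauchy–Binet formula gives

$$\det\big([A,x,y]^T[A,x',y']\big)=\sum_{\mathcal I}\det\big([A,x,y]_{\mathcal I}^T[A,x',y']_{\mathcal I}\big).$$

By Schur complements, the left side is $x'^T\Omega y'$, and each summand is $\det(A_{\mathcal I}^TA_{\mathcal I})\,x'^T\Pi_{\mathcal I}\Omega\Pi_{\mathcal I}y'$. Both forms of the summand vanish if $A_{\mathcal I}$ is rank deficient. ∎

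### A.2. Proof of Theorem 2.1

*Case (a).* We may assume that the centered columns of $A$ are spanned by a frame $V$ with $k\ge1$ columns. Write $F_i(V)=\sum_j\|V_j\|^i$, where the $V_j$ are the rows. Then $\ell(A)=F_4(V)\ge1/n$ and $F_3\le\sqrt{kF_4}$.

It suffices to prove, for all frames $V,V'$, that

$$|\Psi(V)-\Psi(V')|\le CK^3\sqrt p\,\{F_4(V)^{1/2}+F_4(V')^{1/2}\}.\tag{A.5}$$

Indeed, we can then average over $V'=QV$, using $\mathbb EF_4(QV)\le C/n$. We may assume that $K^6p\{F_4(V)+F_4(V')\}$ is below a small constant, since otherwise (A.5) is trivial. This ensures the hypotheses of Lemma A.1 in each use below.

Call a frame *flat* if all its rows have norm at most $200\sqrt{k/n}$. Suppose a row of $V$ has a larger norm $u$. By Markov's inequality, two other rows have norm at most $2\sqrt{k/n}\le u/100$. Rotate these three rows by the angle $\pi$ about $(1,1,1)$. Each row is replaced by twice the average of the three, minus itself. The new norms are at most $0.35u$, $0.68u$ and $0.68u$.

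This step lowers $F_3$ by at least $0.3u^3$ and $F_4$ by at least $0.5u^4$. By Lemma A.1, it changes $\Psi$ by at most $C(K^3\sqrt p\,u^3+K^4pu^4)$. After finitely many steps the frame is flat, and $\Psi$ has changed by at most

$$C\{K^3\sqrt p\,F_3(V)+K^4pF_4(V)\}\le CK^3\sqrt{pF_4(V)}.$$

It remains to compare flat frames $V,V'$. If a subspace has codimension at most $n/2$, any vertex of its intersection with $[-1,1]^n$ has at least $n/2$ coordinates equal to $\pm1$. Applying this fact $k$ times gives a flat frame $V''$ orthogonal to $V$ and $V'$.

Put $\Omega=V''V^T-VV''^T$. Its entries are $O(1/n)$, and the rows of $e^{\phi\Omega}V=V\cos\phi+V''\sin\phi$ have norm $O(n^{-1/2})$. Apply Lemma A.2 with $A=\mathbf 1/\sqrt n$, and then Lemma A.1. Along this path,

$$|\partial_\Omega\Psi|\le\binom n3\frac3n\cdot\frac Cn\Big(\frac{K^3\sqrt p}{n^{3/2}}+\frac{K^4p}{n^2}\Big)\le CK^3\sqrt{p/n}.$$

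Integrate over $0\le\phi\le\pi/2$, and do the same for $V'$. This proves (A.5).

*Case (b).* Let $P_t$ denote convolution with $N(0,t)$. Fix an integer $j\ge3/\varepsilon_0$, and define

$$\varrho_t=\sum_{i<j}\frac{(-t/2)^i}{i!}\varrho^{(2i)},\qquad 0\le t\le1.$$

The derivative of $P_t\varrho_t$ in $t$ telescopes to a constant multiple of $t^{j-1}P_t\varrho^{(2j)}$. Hence $\|P_t\varrho_t-\varrho\|_1\le Ct^j$.

We also have $\int\varrho_t=1$ and $|\varrho_t-\varrho|\le t\,u\varrho$, for a function $u\ge0$ with all moments finite under $\varrho$. The negative part of $\varrho_t$ therefore has mass at most $t^j\int u^j\varrho$. The mass of $|\varrho_t|$ outside $[-t^{-1/2},t^{-1/2}]$ is at most $t^j\int(1+u)x^{2j}\varrho$. Removing both parts and renormalizing gives a density $\tilde\varrho$ with $\|P_t\tilde\varrho-\varrho\|_1\le Ct^j$.

Take $t=1/K$. After scaling by $t^{-1/2}$, the law $P_t\tilde\varrho$ satisfies (a) with constant $K$. Using it for all $np$ coordinates changes the law of $X$ by at most $Cnp\,t^j\le C/n$ in total variation. This is absorbed into (4). ∎

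### A.3. Proofs of Corollary 2.1 and Theorem 2.2

Since $\delta_n\ge\sqrt{p/n}$, we may assume that $p/n$ is small. The event $\epsilon_c=0$ has probability at most $\delta_n$ and can be discarded. Put $N=n-1$.

We use two standard bounds. First, the first $p$ coordinates of a uniform point on the sphere of radius $\sqrt N$ in $\mathbb R^N$ are within $2(p+3)/(N-p-3)$ of $N(0,I_p)$ in total variation (Diaconis and Freedman 1987). Second,

$$d_{\rm TV}\big(N(x,\Sigma),N(0,I)\big)\le C(\|x\|+\|\Sigma-I\|_F).\tag{A.6}$$

*Proof of Corollary 2.1.* Condition on $\epsilon$, and put $v=\epsilon_c/\|\epsilon_c\|$. Then $\ell(\epsilon)=\hat\kappa/n$, and $a=\sqrt N\,U^Tv$ is a function of $\mathcal G(X,\epsilon)$. By Theorem 2.1 we may replace $v$ by $Qv$. Now apply the Diaconis–Freedman bound given $X$. ∎

*Two copies.* For (6) we need a version with two error vectors. Suppose the errors are exchangeable. Let $\epsilon'$ be an independent copy, and define $v',a',\hat\kappa'$ from $\epsilon'$ and the same $X$. We claim that

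$$d_{\rm TV}\big((\mathcal G(X),\epsilon,\epsilon',a,a'),\,(\mathcal G(X),\epsilon,\epsilon',a^*,a^{**})\big)\le C\delta_n,\tag{A.7}$$

where $a^{**}$ is a further independent standard Gaussian vector.

Exchangeability gives $\mathbb E\,vv^T\preceq I/N$, so $\rho=v^Tv'$ satisfies $\mathbb E\rho^2\le1/N$. When $|\rho|\le1/2$, the projection onto the span of $v,v'$ is at most $2(vv^T+v'v'^T)$. Hence $\ell([\epsilon,\epsilon'])\le8(\hat\kappa+\hat\kappa')/n$. By Theorem 2.1 with $k=2$, we may replace $(v,v')$ by $(Qv,Qv')$ at total cost $C\delta_n$.

Condition on $X,\epsilon,\epsilon'$ and $Qv$. The component of $Qv'$ orthogonal to $Qv$ has a uniform direction. Thus $a'$ is within $Cp/n$ in total variation of

$$N\Big(\rho a,\ \frac N{N-1}(1-\rho^2)(I-aa^T/N)\Big).$$

By (A.6), this law is within $C\{|\rho|\|a\|+\sqrt p(\rho^2+1/n)+\|a\|^2/n\}$ of $N(0,I_p)$. The expectation of this bound is $O(\sqrt{p/n})$. Applying the Diaconis–Freedman bound to $a$ completes the proof of (A.7).

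*Proof of Theorem 2.2.* By conditioning and Jensen's inequality, we may take the rule to be nonrandomized. Write $\hat\sigma=\tilde\sigma\lambda$, so that $\lambda^2-1=(p-\|a\|^2)/d$. Corollary 2.1 gives

$$\mathbb E\min\{1,\sqrt n\,|\lambda^2-1|\}\le C\delta_n.\tag{A.8}$$

Use an orthonormal basis made of $\mathbf 1/\sqrt n$, the columns of $U$, and $d$ residual directions, the first of which is along the residual of $\epsilon$. The coordinates $(Z_0,Z_1,Z_2)$ of $Z$ are standard Gaussian given $(X,\epsilon)$. With $e_1$ the first coordinate vector, those of $f-\mu$ are

$$\big(\mathbf 1^T\epsilon/\sqrt n,\ \tilde\sigma a,\ 0\big)+\tau\tilde\sigma\zeta_\lambda,\qquad \zeta_\lambda=\lambda\big(Z_0,\ Z_1,\ Z_2+\tau^{-1}\sqrt d\,e_1\big).$$

Together with $\mathcal G(X)$, they determine $\mathcal S$ and hence the unit vector $u=U^T\eta/\|\eta\|$. The interval covers exactly when $|T|\le z\lambda$, where

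$$T=u^T(a-\tau^{-1}\lambda Z_1)/\sqrt{1+\tau^{-2}}.$$

Thus $(\mathcal S,T)$ is a function of $(\mathcal G(X),\epsilon,a,\zeta_\lambda)$. Let $(\mathcal S^0,T^0)$ be the same function with $\zeta_1$ in place of $\zeta_\lambda$, and put $e^0=I(|T^0|\le z)$.

The vectors $a^*+\tau Z_1$ and $a^*-\tau^{-1}Z_1$ are independent. So if $a$ is replaced by $a^*$, then $T^0$ is standard normal and independent of $\mathcal S^0$, which includes $\mathcal G(X)$.

By (A.6), the conditional distance between $\zeta_\lambda$ and $\zeta_1$ is at most $C\sqrt n\,|\lambda^2-1|$. By (A.8), the event $|\lambda-1|>n^{-1/2}$ has probability at most $C\delta_n$. By Corollary 2.1, so does the event $\big||T^0|-z\big|\le zn^{-1/2}$. We can therefore couple $(\mathcal S,e)$ and $(\mathcal S^0,e^0)$, with the same $(X,\epsilon)$, so that they differ with probability at most $C\delta_n$.

For any function $\varphi$ with $|\varphi|\le1$, this coupling and Corollary 2.1 give

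$$\big|\mathbb E[\varphi(\mathcal S)\{e-(1-\alpha)\}]\big|\le C\delta_n,$$

which is (5).

For (6), write $\mathbb E[e^0\mid X,\epsilon]-(1-\alpha)=\chi(\mathcal G(X),\epsilon,a)$. Then

$$\mathbb E\big(\mathbb E[e^0\mid X]-(1-\alpha)\big)^2=\mathbb E\big[\chi(\mathcal G(X),\epsilon,a)\,\chi(\mathcal G(X),\epsilon',a')\big].$$

With $(a^*,a^{**})$ in place of $(a,a')$, the two factors are independent and centered given $\mathcal G(X)$. By (A.7), the right side is at most $C\delta_n$. The coupling transfers this bound to $e$. ∎

### A.4. Proofs of Propositions 2.1 and 2.2

Here and in A.5, normalize the errors to have mean zero and variance one. Put $F=\epsilon+\tau Z$ and $G=\epsilon-\tau^{-1}Z$. The pairs $(F_i,G_i)$ are iid, and $F_i$ and $G_i$ are uncorrelated. When $p\le n/2$, the variance formula for quadratic forms gives $\hat\sigma-1=O_{\mathbb P}(n^{-1/2})$.

*Proof of Proposition 2.1.* The matrix $U$ is a uniform frame. Up to a common random scale, which does not affect $e$, the pair $(U^T\epsilon,\hat\sigma)$ therefore has the law of $(\zeta,\lambda)$. Here $\zeta\sim N(0,I_p)$ and $d\lambda^2\sim\chi^2_d$ are independent.

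On this scale and given $\lambda$, the vector $U^Tg$ equals $(1-\lambda^2)(1+\tau^2\lambda^2)^{-1}U^Tf$ plus independent isotropic Gaussian noise. The noise variance tends to $1+\tau^{-2}$. The standardized estimation error is thus an independent standard normal variable plus

$$(1-\lambda^2)\frac{\sqrt{2p/\pi}}{\tau+\tau^{-1}}+o_{\mathbb P}(1).$$

Since $\sqrt{d/2}\,(\lambda^2-1)\Rightarrow N(0,1)$, the first claim follows.

For known variance, rotational invariance gives

$$\frac{\eta}{\|\eta\|}=b\,\frac{F_c}{\|F_c\|}+\sqrt{1-b^2}\,\omega,\qquad b=\frac{\|U^TF\|_1}{\sqrt p\,\|F_c\|}\to\sqrt{2\gamma/\pi}.$$

Given $(F,G)$, the vector $\omega$ is uniform on the unit sphere orthogonal to $\mathbf 1$ and $F$. Hence $\omega^TG$ is asymptotically $N(0,1+\tau^{-2})$, conditionally on $(F,G)$. By the central limit theorem, $F_c^TG/\|F_c\|$ is asymptotically centered normal with variance $1+\tau^{-2}+\kappa_4/(1+\tau^2)$. Combining the two terms gives the second claim. ∎

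*Proof of Proposition 2.2.* Put $h_i=H_{ii}$, $b^2=\sum_ih_i^3$ and $T=\sum_i(HF)_i^3(HG)_i$. The $i$th coordinates of $HF$, $HG$ and $HZ$ have $L^6$ norm $O(\sqrt{h_i})$. The Laplace law has fourth cumulant 3, so

$$\mathbb ET=3\sum_{i,j}H_{ij}^4\ge3\sum_ih_i^4.$$

The Poincaré inequality for products of Laplace and Gaussian laws, with $\|H\|=1$, gives ${\rm var}(T)\le Cb^2$.

Replacing $Z$ by $\hat\sigma Z$ turns $T$ into $\eta^Tg$. It changes $T$ by $O_{\mathbb P}(n^{-1/2}\sum_ih_i^2)$, which is $O_{\mathbb P}(b)$ because $\sum_ih_i^2\le\sqrt p\,b$. Also $\|\eta\|=O_{\mathbb P}(b)$. Finally, Hölder's inequality and $\sum_ih_i=p$ give

$$b^{-1}\sum_ih_i^4\ge n^{-1/8}\Big(\sum_ih_i^4\Big)^{5/8}\ge p^{5/2}/n^2\to\infty.$$

Hence $\eta^Tg/\|\eta\|\to\infty$ in probability, while the target is zero. ∎

### A.5. Proof of Theorem 2.3

Since $\hat\sigma-1=O_{\mathbb P}(n^{-1/2})$, the laws of $(X,\epsilon,\hat\sigma Z)$ and $(X,\epsilon,Z)$ are mutually contiguous. Both the hypothesis on $R$ and the conclusion are statements of convergence in probability. We may thus take $f=\mu+F$ and $g=\mu+G$. Normalize $\|\eta_j\|=1$, and choose $\theta_n\to0$ such that $\mathbb P(\|R\|/q\le\theta_n)\to1$.

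Let $v_1,v_2$ be the Gram–Schmidt vectors of $F_c,G_c$. Then

$$\frac{G_c}{\sqrt{1+\tau^{-2}}}=O_{\mathbb P}(1)\,v_1+\{1+o_{\mathbb P}(1)\}\sqrt n\,v_2,\qquad \frac1q\sum_j(\eta_j^Tv_1)^2\le\frac{\|R\|}q.\tag{A.9}$$

It therefore suffices to show that the empirical distribution of the numbers $\sqrt n\,\eta_j^Tv_2$ converges weakly in probability to $N(0,1)$. Fix a 1-Lipschitz $\varphi:\mathbb R\to[0,1]$, and set

$$h_v=I(\|R\|/q\le\theta_n)\,\Big|\frac1q\sum_j\varphi(\sqrt n\,\eta_j^Tv)-\mathbb E\varphi(N(0,1))\Big|.$$

We must show that $\mathbb Eh_{v_2}\to0$.

Draw an independent $\zeta\sim N(0,I_n)$, and let $v_3$ be its normalized component orthogonal to $\mathbf 1$ and $v_1$. By the Gaussian Poincaré inequality, $q^{-1}\sum_j\varphi(\eta_j^T\zeta)$ has conditional variance at most $\|R\|/q$. Together with the inequality in (A.9), this gives $\mathbb Eh_{v_3}\to0$.

Now condition on $F,G,\zeta$ and on any randomization in the rule. For $V=[v_1,v]$, the variable $h_v$ is a function of $(X^TX,\bar V^TX)$. The selection does not use $X^Tv$, so this function satisfies the Lipschitz condition of Lemma A.1 with $L=\sqrt{\theta_n}$.

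Rotate $v_2$ to $v_3$ in their common plane at unit speed, with generator $\Omega$. Then $\Omega\mathbf 1=\Omega v_1=0$. Put

$$b_i=n^{-1/2}+|v_{1i}|+|v_{2i}|+|v_{3i}|,\qquad b_{\mathcal I}=\max_{i\in\mathcal I}b_i.$$

The moment assumption gives $\sum_ib_i^8=O_{\mathbb P}(n^{-3})$. Hence $\sum_ib_i^7=O_{\mathbb P}(n^{-5/2})$ and $p\max_ib_i^4=o_{\mathbb P}(1)$.

With probability tending to one, $|v_2^Tv_3|\le1/2$. On this event $|\Omega_{ij}|\le Cb_ib_j$, and the $i$th row of $\bar V$ has norm at most $Cb_i$ along the whole path. Apply Lemma A.2 with $A=[\mathbf 1/\sqrt n,v_1]$, for which $\det(A_{\mathcal I}^TA_{\mathcal I})\le16b_{\mathcal I}^2/n$. The second part of Lemma A.1 then gives, uniformly along the path,

$$|\partial_\Omega\Psi|\le\frac{CK^4\sqrt{\theta_n}}n\sum_{|\mathcal I|=4}b_{\mathcal I}^4\big(\sqrt p\,b_{\mathcal I}^3+pb_{\mathcal I}^4\big)\le CK^4\sqrt{\theta_n}\,n^2\sum_i\big(\sqrt p\,b_i^7+pb_i^8\big).$$

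The right side is $O_{\mathbb P}(\sqrt{\theta_n})$, and the rotation angle is at most $\pi$. By bounded convergence, $\mathbb Eh_{v_2}-\mathbb Eh_{v_3}\to0$. ∎

## References

Brascamp, H. J., and Lieb, E. H. (1976), "On Extensions of the Brunn–Minkowski and Prékopa–Leindler Theorems, Including Inequalities for Log Concave Functions, and With an Application to the Diffusion Equation," *Journal of Functional Analysis*, 22, 366–389.

Bubeck, S., and Ganguly, S. (2018), "Entropic CLT and Phase Transition in High-Dimensional Wishart Matrices," *International Mathematics Research Notices*, 2018, 588–606.

Dereziński, M., and Warmuth, M. K. (2018), "Reverse Iterative Volume Sampling for Linear Regression," *Journal of Machine Learning Research*, 19, 1–39.

Diaconis, P., and Freedman, D. (1987), "A Dozen de Finetti-Style Results in Search of a Theory," *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques*, 23, 397–423.

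Erdős, L., Péché, S., Ramírez, J. A., Schlein, B., and Yau, H.-T. (2010), "Bulk Universality for Wigner Matrices," *Communications on Pure and Applied Mathematics*, 63, 895–925.

Johansson, K. (2001), "Universality of the Local Spacing Distribution in Certain Ensembles of Hermitian Wigner Matrices," *Communications in Mathematical Physics*, 215, 683–705.

Kac, M. (1956), "Foundations of Kinetic Theory," in *Proceedings of the Third Berkeley Symposium on Mathematical Statistics and Probability* (Vol. 3), 171–197.

Lei, L. (2025), "Discussion of 'Data Fission: Splitting a Single Data Point' – Some Asymptotic Results for Data Fission," *Journal of the American Statistical Association*, 120, 147–150.

Leiner, J., Duan, B., Wasserman, L., and Ramdas, A. (2025), "Data Fission: Splitting a Single Data Point," *Journal of the American Statistical Association*, 120, 135–146.

Perry, A., Wein, A. S., Bandeira, A. S., and Moitra, A. (2018), "Optimality and Sub-Optimality of PCA I: Spiked Random Matrix Models," *The Annals of Statistics*, 46, 2416–2451.

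Perry, R., Panigrahi, S., and Witten, D. (2026), "Post-Selection Inference for Penalized M-Estimators via Score Thinning," arXiv:2601.13514.

Rasines, D. G., and Young, G. A. (2023), "Splitting Strategies for Post-Selection Inference," *Biometrika*, 110, 597–614.
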